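# One Neighbor Is Enough: Estimating Label Noise through a Sharp Bound on Mutual Nearest Neighbors

Claude

*Autonomous unpublished manuscript*

## Abstract

The high-order consensus (HOC) estimator recovers the label noise transition matrix from triples of noisy labels. It assumes that every example shares its true class with its two nearest neighbors, and its analysis further assumes that linearly many of these triples are disjoint. We ask whether the first neighbor alone supplies enough triples. The neighbor of an example's neighbor is a third example, unless the first two are mutual nearest neighbors. We prove that in an i.i.d. sample from any distribution, under any symmetric dissimilarity, the fraction of examples in mutual pairs is at most $\rho+o(1)$, where $\rho\approx0.72135$ is explicit. This holds in expectation and with high probability. The constant is optimal, and the Cantor distribution attains it. As a consequence, 1-NN clusterability suffices to estimate every nonsingular transition matrix, with no disjointness assumption. For $N$ examples, $K$ balanced classes and a well-conditioned matrix, the error is $O(K/\sqrt N)$, which is optimal even when the clean labels are revealed.

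## 1. Introduction

Many methods for learning with noisy labels take the noise transition matrix $T$ as an input (Liu & Tao, 2016; Patrini et al., 2017). Zhu, Song and Liu (2021) showed how to estimate it from *2-NN label clusterability*: if an example and its two nearest neighbors have the same true class, the joint law of their noisy labels determines $T$. Two noisy labels do not determine it (Liu et al., 2022), so the second neighbor looks indispensable.

Their error bound has a further hypothesis. The largest family $E_3^*$ of disjoint 2-NN tuples must have size $\Theta(N)$, which they check for one planar configuration. In high dimensions, however, a few *hubs* can be the neighbors of many examples (Radovanović et al., 2010).

This paper asks: **how many same-class triples does the first neighbor alone provide, in the worst case over all distributions?** Write $\mathrm{nn}(n)$ for the nearest neighbor of example $n$. Under 1-NN clusterability, $n$, $\mathrm{nn}(n)$ and $\mathrm{nn}(\mathrm{nn}(n))$ share a class. They are distinct unless $n$ lies in a mutual pair. A designed dataset can consist entirely of mutual pairs, and we determine how close a random one can come. Our contributions are:

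- **A sharp universal constant.** Asymptotically at most a fraction $\rho\approx0.72135$ of an i.i.d. sample lies in mutual pairs, and no smaller constant works (Theorem 1). No dimension, density or triangle inequality is involved.
- **An estimator that needs one neighbor.** It extracts at least $(0.2786-o(1))N$ triples, using each example at most three times. Its error bound covers every nonsingular $T$ and allows violations of clusterability (Theorem 2). The rate in $K$ and $N$ is minimax optimal (Theorem 3).
- **A separation from 2-NN tuples.** Even under 2-NN clusterability, $|E_3^*|$ can equal $2$, and the 2-NN consensus counts can admit no consistent estimator of $T$ (Section 3.1).

### 1.1. Related Works

**Estimating $T$.** Zhu et al. (2021) prove an $N^{-1/2}$ rate under 2-NN clusterability and $|E_3^*|=\Theta(N)$, for matrices with uniform off-diagonal entries. Liu et al. (2022) connect their identifiability result to Kruskal's theorem, and Zhu et al. (2022) adapt HOC to lower-quality features. Both keep the 2-NN tuples. By a different route, de Juan et al. (2026) obtain a parametric rate up to a bias that depends on the quality of a learned selection function. When independent triples are given, spectral methods have finite-sample guarantees (Anandkumar et al., 2014; Zhang et al., 2014). Our Lemma 5 borrows their whitening step.

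**Mutual nearest neighbors.** The probability of being the nearest neighbor of one's nearest neighbor is a classical quantity (Clark & Evans, 1955; Cox, 1981; Pickard, 1982; Schilling, 1986; Henze, 1987). For almost everywhere continuous densities on $\mathbb R^d$, its limit is $2/3$, $0.6215\ldots$ and $16/27$ for $d=1,2,3$, and decreases with $d$; see Bahadır & Ceyhan (2018). We know of no earlier bound below $1$ that covers all distributions and dissimilarities.

**Borrowed tools.** Components of the nearest-neighbor graph are studied by Eppstein et al. (1997) and used for clustering by Sarfraz et al. (2019). Flattening a tree by depth-first search to control label changes appears in Herbster et al. (2008). Lemma 1 is a Cauchy–Schwarz argument in the style of Razborov (2007), applied to what Berenhaut et al. (2022) call the local focus of a pair. The function $F$ below is known from the problem of ties among geometric random variables (Eisenberg et al., 1993).

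## 2. Preliminaries

### 2.1. Our Setup

**Data.** The pairs $(X_n,Y_n)$, $n\in[N]$, are i.i.d., with $Y_n\in[K]$ and $N,K\ge2$. Let $p_i=\mathbb P(Y=i)$ and $p_{\min}=\min_ip_i>0$. The representation $X_n$ lies in an arbitrary measurable space. It comes from an extractor that is independent of the sample, such as a pre-trained one.

Given the clean data, the noisy labels are independent, and $\widetilde Y_n=j$ with probability $T_{Y_nj}$. We write $t_i^\top$ for row $i$ of $T$ and $\sigma$ for its smallest singular value. Since $T\mathbf 1=\mathbf 1$, we have $\sigma\le1$.

**Neighbors.** $\mathsf{Dist}$ is any symmetric measurable real function. To break ties, we include in each $X_n$ an independent mark $\xi_n$, uniform on $[0,1]$. Pairs are compared lexicographically by $(\mathsf{Dist}(X_n,X_{n'}),\,\xi_n+\xi_{n'})$, and "closer" always refers to this order.

**Error.** We use the error measure of Zhu et al. (2021), minimized over permutation matrices $\Pi$:
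$$\mathrm{Err}(T',T)=\min_\Pi\frac1K\|T'-\Pi T\|_{1,1}\le2 .$$
Here $\|\cdot\|_{1,1}$ is the sum of absolute entries. If $T$ is informative, meaning $T_{ii}>T_{ij}$ for $j\ne i$, the largest entries of a sufficiently accurate estimate identify the permutation.

### 2.2. Consensuses

Suppose three examples share a class drawn from a probability vector $w$. The law of the first $\nu$ of their noisy labels is
$$c^{[\nu]}(T,w)=\sum_{i\in[K]}w_i\,t_i^{\otimes\nu},\qquad\nu=1,2,3 .$$
Up to the arrangement of entries, these are the consensus equations of Zhu et al. (2021). Throughout, $\|\cdot\|$ is the Euclidean norm of the entries of a vector, matrix or tensor.

### 2.3. Clusterability and Mutual Pairs

**Definition 1** (Zhu et al., 2021). A dataset is *$k$-NN label clusterable* if each example has the same true class as its $k$ nearest neighbors. A tuple is *feasible* if its members have the same true class.

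Let $V=\#\{n:Y_n\ne Y_{\mathrm{nn}(n)}\}$. Thus 1-NN clusterability is the event $V=0$.

**Definition 2.** A pair $\{n,n'\}$ is *mutual* if $\mathrm{nn}(n)=n'$ and $\mathrm{nn}(n')=n$. The number of mutual pairs is $M_N$, with $M_0=M_1=0$.

The *1-NN graph* has the undirected edges $\{n,\mathrm{nn}(n)\}$. When we iterate $\mathrm{nn}$, successive pairs get strictly closer until we reach a mutual pair. Hence each component is a tree containing exactly one mutual pair, and there are $M_N$ components.

## 3. The Power of the First Neighbor

### 3.1. Warm-up: Three Binary Examples

**Pairs alone do not identify $T$.** Consider a designed, non-i.i.d. dataset of isolated twins. Each pair shares a random class unrelated to its position. The choices $(p_1,T_{12},T_{21})=(0.5,0.3,0.3)$ and $(0.2,0.1,0.4)$ both give $\mathbb P(\widetilde Y_1=1)=0.5$ and $\mathbb P(\widetilde Y_1=\widetilde Y_2=1)=0.29$. They are therefore indistinguishable. Any guarantee under 1-NN clusterability must use the randomness of the sample.

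**The second neighbor can be wrong when the first is right.** Let $Y$ be uniform, and independently call an example a hub with probability $2/N$. Set $\mathsf{Dist}=\mathbf 1\{Y\ne Y'\}$ if either example is a hub, and $\mathsf{Dist}=2$ otherwise. With probability tending to $e^{-2}$, each class has exactly one hub and some other examples. Then $V=0$, but $N-2$ of the 2-NN tuples are infeasible.

**Feasible 2-NN tuples can fail too.** Let $Y$ be uniform, let $A$ be independent and uniform on $(0,1)$, and set
$$\mathsf{Dist}=-AA'\,\mathbf 1\{Y=Y'\}.$$
This is the high-dimensional limit of negative cosine similarity for unit vectors consisting of a class signal of strength $A$ and isotropic noise. Once both classes have three examples, the dataset is 2-NN clusterable. But every 2-NN tuple contains the strongest example of its class, so $|E_3^*|=2$.

Now apply symmetric noise with rate $e\in\{0.2,0.4\}$, and sort the examples by decreasing $A$. With probability $2^{-6}e^3(1-e)^3$, the first six have true labels $1,1,1,2,2,2$ and noisy labels all equal to $1$. On this event every 2-NN tuple reads $(\widetilde Y_n,1,1)$, and the other $N-6$ noisy labels are independent fair coins for both values of $e$. Hence no function of the dataset's 2-NN consensus counts is consistent for both values.

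### 3.2. The Estimator

We keep the HOC objective and change the tuples.

**Step 1: List the components.** Build the 1-NN graph. List each component as $z_1,\dots,z_s$, in the order of first visits of a depth-first search that ignores the labels.

**Step 2: Count windows.** A *window* is a triple $(z_a,z_{a+1},z_{a+2})$ of consecutive entries of a list. A component of size $s$ gives $s-2$ windows, so their total number is
$$m=N-2M_N .$$
Let $\hat c^{[\nu]}$ be the empirical law of the first $\nu$ noisy labels of a window.

**Step 3: Optimize.** Let $(\hat T,\hat w)$ minimize
$$\mathcal L(T',w')=\sum_{\nu=1}^3\big\|\hat c^{[\nu]}-c^{[\nu]}(T',w')\big\|$$
over row-stochastic matrices $T'$ and probability vectors $w'$. If $m=0$, return the identity matrix.

Every example, including a hub, lies in at most three windows. The remaining question is whether $m$ is large.

## 4. Theoretical Guarantees

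### 4.1. The Number of Tuples

Define
$$F(v)=\sum_{j\in\mathbb Z}2^{j-1}v\,e^{-2^jv},\qquad\rho=\max_{v>0}F(v)\approx0.72135 .$$
The maximum exists because $F$ is continuous and $F(2v)=F(v)$. It lies within $10^{-5}$ of $1/(2\ln2)$.

**Theorem 1.** *For every distribution of $X$, every symmetric $\mathsf{Dist}$ and every $N$:*

*(a) $\mathbb E[2M_N]\le\rho\,(N+2)$.*

*(b) For $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$2M_N\le\rho\,(N+3)+\sqrt{(N+3)\ln(1/\delta)} .$$

*Moreover, the constant is optimal:*

*(c) The supremum of $\mathbb E[2M_N]/N$ over distributions on the Euclidean line tends to $\rho$. For the middle-thirds Cantor distribution, $\limsup_N\mathbb E[2M_N]/N=\rho$.*

A sketch follows the conclusions, and the full proof is in Appendix A.

**Challenges.** Without geometry, we cannot compute the mass of a union of two balls as in the Euclidean case. Bounded-difference inequalities do not give (b) either, because one new hub can destroy all existing mutual pairs.

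### 4.2. Sample Complexity

**Theorem 2.** *Let $T$ be nonsingular and $\delta\in(0,1)$. For every distribution and every symmetric $\mathsf{Dist}$, with probability at least $1-\delta$,*
$$\mathrm{Err}(\hat T,T)\le\frac{2000}{p_{\min}\,\sigma^3}\left(\sqrt{\frac{\ln(2/\delta)}N}+\frac VN\right).$$

The proof is in Appendix B. For fixed $T$ and class prior, the estimator is consistent whenever $V/N\to0$ in probability. Under 1-NN clusterability, with $p_{\min}=\Theta(1/K)$ and $\sigma=\Theta(1)$, its error is $O(K/\sqrt N)$. The following standard lower bound, proved in Appendix C, matches this rate.

**Theorem 3.** *Let $N\ge K^2$, and fix any clean distribution with balanced classes. For every estimator, even one that also sees all clean labels, there is an informative $T$ with $\sigma\ge1/3$ for which the expected error is at least $K/(96\sqrt N)$.*

**Remark 1** (Comparison). Relative to Theorem 2 of Zhu et al. (2021), our bound drops the second neighbor, the hypothesis $|E_3^*|=\Theta(N)$ and the uniform off-diagonal form of $T$. It does not conflict with Liu et al. (2022), since we still use three noisy labels at a time.

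## 5. Conclusions

For i.i.d. data, the first neighbor supplies at least $(1-\rho-o(1))N$ windows. This count is sharp, and it is enough to estimate $T$ at the rate available with clean labels.

Our results are theoretical. Theorem 2 concerns a global minimizer of a nonconvex objective, and it does not cover representations trained on the same sample. We do not claim that its numerical constant or its dependence on $\sigma$ and $V$ is optimal.

## Proof Sketch for Theorem 1

Let $u$ be the probability that one new point prevents a given random pair from being mutual. It suffices to show that $\lambda\,\mathbb Ee^{-\lambda u}\le\rho$ for all $\lambda>0$.

**Step I: Look at three points.** Only one of their three pairs is the closest. With Cauchy–Schwarz, this constrains the law of $u$.

**Step II: Compare two scales.** The constraint implies $\mathbb E[(G(\lambda u)-G(2\lambda u))/u]\le G(0)/2$ for every positive mixture $G$ of the functions $(s-v)_+^2$.

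**Step III: Choose $G$.** We construct such a mixture with $G(v)-G(2v)\ge ve^{-v}$ and $G(0)=2\rho$.

**Wrapping-up.** Conditioning on a mutual pair leaves an i.i.d. sample from another distribution. Since (a) holds for all distributions, it can be iterated to bound every factorial moment, which gives (b). For the Cantor distribution, $u$ is always a power of $1/2$, and a direct calculation gives (c).

## References

Anandkumar, A., Ge, R., Hsu, D., Kakade, S., and Telgarsky, M. Tensor decompositions for learning latent variable models. *JMLR*, 15, 2014.

Bahadır, S. and Ceyhan, E. On the number of reflexive and shared nearest neighbor pairs in one-dimensional uniform data. *Probab. Math. Statist.*, 38, 2018.

Berenhaut, K., Moore, K., and Melvin, R. A social perspective on perceived distances reveals deep community structure. *PNAS*, 119, 2022.

Clark, P. and Evans, F. On some aspects of spatial pattern in biological populations. *Science*, 121, 1955.

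Cox, T. Reflexive nearest neighbours. *Biometrics*, 37, 1981.

de Juan, X., Mazuelas, S., Zhu, Y., and Scott, C. Estimation of the label-noise transition matrix with performance guarantees via selective classification. arXiv:2609.39829, 2026.

Eisenberg, B., Stengle, G., and Strang, G. The asymptotic probability of a tie for first place. *Ann. Appl. Probab.*, 3, 1993.

Eppstein, D., Paterson, M., and Yao, F. On nearest-neighbor graphs. *Discrete Comput. Geom.*, 17, 1997.

Henze, N. On the fraction of random points with specified nearest-neighbour interrelations and degree of attraction. *Adv. Appl. Probab.*, 19, 1987.

Herbster, M., Lever, G., and Pontil, M. Online prediction on large diameter graphs. *NeurIPS*, 2008.

Liu, T. and Tao, D. Classification with noisy labels by importance reweighting. *IEEE TPAMI*, 38, 2016.

Liu, Y., Cheng, H., and Zhang, K. Identifiability of label noise transition matrix. arXiv:2202.02016, 2022.

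Patrini, G., Rozza, A., Menon, A., Nock, R., and Qu, L. Making deep neural networks robust to label noise: A loss correction approach. *CVPR*, 2017.

Pickard, D. Isolated nearest neighbors. *J. Appl. Probab.*, 19, 1982.

Radovanović, M., Nanopoulos, A., and Ivanović, M. Hubs in space: Popular nearest neighbors in high-dimensional data. *JMLR*, 11, 2010.

Razborov, A. Flag algebras. *J. Symbolic Logic*, 72, 2007.

Sarfraz, M., Sharma, V., and Stiefelhagen, R. Efficient parameter-free clustering using first neighbor relations. *CVPR*, 2019.

Schilling, M. Mutual and shared neighbor probabilities: Finite- and infinite-dimensional results. *Adv. Appl. Probab.*, 18, 1986.

Zhang, Y., Chen, X., Zhou, D., and Jordan, M. Spectral methods meet EM: A provably optimal algorithm for crowdsourcing. *NeurIPS*, 2014.

Zhu, Z., Song, Y., and Liu, Y. Clusterability as an alternative to anchor points when learning with noisy labels. *ICML*, 2021.

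Zhu, Z., Wang, J., and Liu, Y. Beyond images: Label noise transition matrix estimation for tasks with lower-quality features. *ICML*, 2022.

# Appendix

Sections A, B and C prove Theorems 1, 2 and 3, respectively.

## A. Proof for Theorem 1

Call a law $\mu$ on marked points *tie-free* if the three pairs formed by three independent draws are almost surely strictly ordered. The law of $X$ is tie-free, and so is every law absolutely continuous with respect to a tie-free law. We prove (a) and (b) for all tie-free $\mu$.

Let $U(x,y)$ be the set of $z$ such that $\{x,z\}$ or $\{y,z\}$ is closer than $\{x,y\}$. Put $u=\mu(U(X_1,X_2))$. Almost surely, $\{1,2\}$ is mutual exactly when no other example falls in $U(X_1,X_2)$. Hence
$$\mathbb E[2M_N]=N(N-1)\,\mathbb E(1-u)^{N-2}.\tag{1}$$

### A.1. Step I: Three Points

**Lemma 1.** *If $\psi=\psi(X_1,X_2)$ is symmetric and measurable with values in $[0,1]$, then*
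$$(\mathbb E\psi)^2\le\mathbb E\big[u\,(\psi+\psi^2/2)\big].$$

*Proof.* Draw $X_1,X_2,X_3$ and write $\psi_{ij}=\psi(X_i,X_j)$. Let $a$ be the value of $\psi$ on the closest pair, and let $b,c$ be the other two values. Cauchy–Schwarz and exchangeability give
$$(\mathbb E\psi)^2\le\mathbb E\big[\mathbb E[\psi_{12}\mid X_1]^2\big]=\mathbb E[\psi_{12}\psi_{13}]=\tfrac13\,\mathbb E[ab+ac+bc].$$
Since $a\le1$ and $bc\le(b^2+c^2)/2$,
$$ab+ac+bc\le(b+b^2/2)+(c+c^2/2).$$
The right side sums $\psi+\psi^2/2$ over the pairs that are not the closest. Given $X_1,X_2$, the pair $\{1,2\}$ is not the closest with probability $u$. So the right side has expectation $3\,\mathbb E[u(\psi+\psi^2/2)]$. ∎

Taking $\psi=\mathbf 1\{u=0\}$ shows that $u>0$ almost surely.

### A.2. Step II: Two Scales

Let $G_s(v)=\frac12(s-v)_+^2$. Call $G$ *admissible* if $G=\int G_s\,\pi(ds)$ for a nonnegative measure $\pi$ on $(0,\infty)$, and $G(0)<\infty$.

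**Lemma 2.** *For admissible $G$ and $\lambda>0$,*
$$\mathbb E\,\frac{G(\lambda u)-G(2\lambda u)}u\le\frac{G(0)}2 .$$

*Proof.* By Tonelli's theorem and the identity $G_s(\lambda v)=\lambda^2G_{s/\lambda}(v)$, it suffices to treat $G=G_s$ and $\lambda=1$. Take $\psi=\min\{1,(s/u-1)_+\}$. By Lemma 1,
$$\mathbb E\big[s\psi-u(\psi+\psi^2/2)\big]\le s\,\mathbb E\psi-(\mathbb E\psi)^2\le\frac{s^2}4=\frac{G_s(0)}2 .$$
The expression in brackets equals $s-3u/2$ for $u\le s/2$, equals $(s-u)^2/(2u)$ for $s/2\le u\le s$, and vanishes for $u\ge s$. In each case it is $(G_s(u)-G_s(2u))/u$. ∎

### A.3. Step III: The Optimal Function

**Lemma 3.** *There is an admissible $G$ with $G(0)=2\rho$ and $G(v)-G(2v)\ge ve^{-v}$ for all $v>0$.*

*Proof.* **Construction.** Let $g(v)=ve^{-v}$, so that
$$g'''(v)=(3-v)e^{-v},\qquad 2F(v)=\sum_{j\in\mathbb Z}g(2^jv).$$
Let $h=2\rho-2F$. Then $h\ge0$ and $h(2v)=h(v)$.

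Let $\chi=0$ on $(0,2]$ and $\chi=1$ on $[4,\infty)$. In between, set $\chi(2+2t)=6t^5-15t^4+10t^3$. This function is nondecreasing and $C^2$. On $(2,4)$ it satisfies $|\chi'|\le1$, $|\chi''|\le1.5$ and $|\chi'''|\le7.5$. Define
$$G(v)=\sum_{j\ge0}g(2^jv)+h(v)(1-\chi(v)).\tag{2}$$
Equivalently,
$$G(v)=2\rho-\sum_{j\ge1}g(2^{-j}v)-h(v)\chi(v).\tag{3}$$
By (3), $G$ extends continuously to $G(0)=2\rho$. By (2),
$$G(v)-G(2v)=g(v)+h(v)\big(\chi(2v)-\chi(v)\big)\ge g(v).$$
It remains to prove admissibility.

**The correction $h$ is small.** Put $\omega_r=2\pi r/\ln2$. The Fourier series of $2F$ in the variable $\ln v$ is
$$2F(v)=\frac1{\ln2}\sum_{r\in\mathbb Z}\Gamma(1+\mathrm i\omega_r)\,v^{-\mathrm i\omega_r}.$$
Recall that $|\Gamma(1+\mathrm i\omega)|^2=\pi\omega/\sinh(\pi\omega)$. For $a=\pi\omega_1=28.477\ldots$, we have $a/\sinh a<2.5\cdot10^{-11}$ and $\sinh(ra)\ge e^{(r-1)a}\sinh a$. Thus, for $r\ge1$,
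$$|\Gamma(1\pm\mathrm i\omega_r)|\le5\cdot10^{-6}\sqrt r\,e^{-14(r-1)}.$$

For $v\ge2$ and $0\le k\le3$, the $k$-th derivative of $v^{\mp\mathrm i\omega_r}$ has modulus at most $(5r)^k$, because $|2+\mathrm i\omega_r|\le10r$. So the $k$-th derivative of $2F-1/\ln2$ has modulus at most
$$\frac{10^{-5}}{\ln2}\,5^k\sum_{r\ge1}r^{7/2}e^{-14(r-1)}<1.5\cdot10^{-5}\cdot5^k.$$
By periodicity, the case $k=0$ holds for all $v>0$. This gives $|2\rho-1/\ln2|\le1.5\cdot10^{-5}$, and hence
$$|h^{(k)}(v)|\le3\cdot10^{-5}\cdot5^k\qquad(v\ge2,\ 0\le k\le3).$$
By the Leibniz rule, on $(2,4)$,
$$|(h\chi)'''|\le3\cdot10^{-5}\,(125+3\cdot25+3\cdot5\cdot1.5+7.5)<0.007 .$$

**The sign of $G'''$.** On $(4,\infty)$, formula (2) gives $G'''(v)=\sum_{j\ge0}8^jg'''(2^jv)<0$. On $(0,2)\cup(2,4)$, formula (3) gives
$$-G'''(v)=\sum_{j\ge1}8^{-j}g'''(2^{-j}v)+(h\chi)'''(v).$$
All terms of the sum are positive, and the first is at least $e^{-2}/8>0.016$. The last term vanishes on $(0,2)$ and exceeds $-0.007$ on $(2,4)$. Hence $G'''<0$ away from $v=2$ and $v=4$.

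Finally, $G$ is $C^2$ and piecewise smooth on $(0,\infty)$, and it decays exponentially together with its derivatives. Integration by parts gives
$$G(v)=\int_0^\infty G_s(v)\,(-G'''(s))\,ds\qquad(v>0).$$
Monotone convergence extends this identity to $v=0$. ∎

### A.4. The Mean: Part (a)

Lemmas 2 and 3 give $\lambda\,\mathbb Ee^{-\lambda u}\le\rho$ for all $\lambda>0$. For $N\ge4$, take $\lambda=N-2$. Then (1) yields
$$\mathbb E[2M_N]\le\rho\,\frac{N(N-1)}{N-2}\le\rho\,(N+2).$$
For $N\in\{2,3\}$ we have $2M_N=2\le4\rho$. For $N<2$ we have $M_N=0$. ∎

### A.5. The Tail: Part (b)

Let $L_N=\lceil N/2\rceil+1$ and $(x)_k=x(x-1)\cdots(x-k+1)$. We claim that for all tie-free $\mu$ and all $N,k\ge0$,
$$\mathbb E(M_N)_k\le\rho^k(L_N)_k.\tag{4}$$
We use induction on $k$. The cases $k=0$ and $N<2$ are trivial. Otherwise, exchangeability gives
$$\mathbb E(M_N)_k=\binom N2\,\mathbb E\big[\mathbf 1\{\{1,2\}\text{ is mutual}\}\,(M_N-1)_{k-1}\big].$$

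Condition on $X_1,X_2$ and on their being mutual. The other $N-2$ points are then i.i.d. from $\mu$ conditioned on the complement of $U(X_1,X_2)$, which is a tie-free law. The other $M_N-1$ mutual pairs remain mutual when examples $1$ and $2$ are deleted. Since $(x)_{k-1}$ is nondecreasing on the nonnegative integers, the induction hypothesis and (a) give
$$\mathbb E(M_N)_k\le\mathbb E[M_N]\,\rho^{k-1}(L_N-1)_{k-1}\le\rho^k(L_N)_k .$$

For $\theta\ge0$, expand $e^{\theta M_N}=\sum_k(M_N)_k(e^\theta-1)^k/k!$. By (4) and Hoeffding's lemma,
$$\mathbb Ee^{\theta M_N}\le(1-\rho+\rho e^\theta)^{L_N}\le\exp\big(L_N(\rho\theta+\theta^2/8)\big).$$
Therefore $\mathbb P(M_N>\rho L_N+x)\le e^{-2x^2/L_N}$ for $x\ge0$. Since $2L_N\le N+3$, part (b) follows. ∎

### A.6. Optimality: Part (c)

Let $\mu_b$ be the uniform mixture of $b$ copies of the Cantor distribution, placed on $[0,1],[3,4],[6,7],\dots$.

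Take two points $x,y$ of one copy. Let $I$ be the smallest interval of the Cantor construction containing both, and let $3^{-j}$ be its length. Almost surely, $3^{-j-1}<|x-y|<3^{-j}$. Every support point in $I$ is within $3^{-j-1}$ of $x$ or $y$. Every support point outside $I$ is at distance at least $3^{-j}$ from both. Hence $u=\mu_b(I)=2^{-j}/b$.

Level $j$ occurs with probability $2^{-j-1}/b$, so (1) gives
$$\frac{\mathbb E[2M_N]}N\ge(N-1)\sum_{j\ge0}\frac{2^{-j-1}}b\Big(1-\frac{2^{-j}}b\Big)^{N-2}.$$
Let $v_*$ maximize $F$. Suppose that $J\to\infty$ and $N2^{-J}/b\to v_*$. For each fixed $k\in\mathbb Z$, the contribution of $j=J-k$ tends to $2^{k-1}v_*e^{-2^kv_*}$. By Fatou's lemma and (a), $\mathbb E[2M_N]/N\to F(v_*)=\rho$.

For the Cantor distribution itself, take $b=1$ and $N=\lceil v_*2^J\rceil$. To cover all $N$, choose $J$ with $\sqrt N\le N2^{-J}<2\sqrt N$, and take $b=K\lceil N2^{-J}/(Kv_*)\rceil$ for any fixed $K$. ∎

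In the last construction, we may divide the copies evenly among $K$ classes. Since $b=O(\sqrt N)$, every copy receives at least two points with probability tending to one. So $\rho$ remains optimal for balanced data that are 1-NN clusterable with high probability.

## B. Proof for Theorem 2

### B.1. Feasible Windows

Let $N_i$ be the size of class $i$, and let $m_i$ be the number of windows lying entirely in class $i$. Let $M^{(i)}$ be the number of mutual pairs of the class-$i$ subsample, with neighbors computed inside that subsample.

**Lemma 4.** *At most $4V$ windows are infeasible, and $m_i\ge N_i-2M^{(i)}-4V$.*

*Proof.* Call two consecutive entries of a list a *break* if their true classes differ. At most $V$ edges of the graph join different classes, and depth-first search crosses each edge twice. Between its first visits to the two entries of a break, it crosses such an edge. So there are at most $2V$ breaks. Each lies in at most two windows, which proves the first claim.

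Cut the lists at the breaks into runs. A run of length $s$ contains at least $s-2$ windows. A class-$i$ run is either a whole component or is adjacent to a break. There are at most $M^{(i)}$ runs of the first kind, since the mutual pair of such a component is also mutual in the subsample. There are at most $2V$ of the second kind, since a break borders at most one class-$i$ run. Summing over the class-$i$ runs proves the second claim. ∎

### B.2. Stability of the Consensus Equations

**Lemma 5.** *Let $T,T'$ be row-stochastic, with $T$ nonsingular. Let $w,w'$ be probability vectors with $w_{\min}=\min_iw_i>0$. Put*
$$\eta_\nu=\frac{\|c^{[\nu]}(T',w')-c^{[\nu]}(T,w)\|}{w_{\min}\,\sigma^3},\qquad\eta=\eta_2+\eta_3 .$$
*Then $\mathrm{Err}(T',T)\le8\eta$.*

*Proof.* Since $\mathrm{Err}\le2$, we may assume $\eta\le1/4$. Set
$$B=T'T^{-1},\qquad Q=\operatorname{diag}(w')^{1/2}\,B\,\operatorname{diag}(w)^{-1/2},$$
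and let $e_l$ denote the standard basis vectors. Apply $T^{-\top}$ to every mode of the consensus tensors, and then apply $\operatorname{diag}(w)^{-1/2}$ to the first two modes. This gives
$$Q^\top Q=I+A_0,\qquad Q^\top\operatorname{diag}(Be_l)\,Q=e_le_l^\top+A_l\quad(l\in[K]),$$
where $\|A_0\|\le\eta_2$ and $\sum_{l\ge1}\|A_l\|^2\le\eta_3^2$.

Let $S=(I+A_0)^{-1/2}$, so that $O=QS$ is orthogonal. The eigenvalues of $A_0$ lie in $[-1/4,1/4]$. Hence $\|S\|_{\rm op}^2\le4/3$ and $\|S-I\|\le\frac23\eta_2$. We have
$$O^\top\operatorname{diag}(Be_l)\,O=e_le_l^\top+R_l,\tag{5}$$
where $R_l=SA_lS+(S-I)e_le_l^\top S+e_le_l^\top(S-I)$. Therefore
$$\Big(\sum_l\|R_l\|^2\Big)^{1/2}\le\tfrac43\eta_3+(1+\|S\|_{\rm op})\|S-I\|\le\tfrac32\eta\le\tfrac38 .$$

The Hoffman–Wielandt inequality states that the Euclidean distance between the sorted spectra of two symmetric matrices is at most their Frobenius distance. Applied to (5), it gives an index $k(l)$ with $\|Be_l-e_{k(l)}\|\le\|R_l\|$.

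If $k(l)=k(l')$ for some $l\ne l'$, then subtracting the two instances of (5) gives
$$\sqrt2\le\|Be_l-Be_{l'}\|+\|R_l\|+\|R_{l'}\|\le2\big(\|R_l\|+\|R_{l'}\|\big)\le\tfrac34\sqrt2,$$
a contradiction. So $\|B-\Pi\|\le\frac32\eta$ for a permutation matrix $\Pi$. Since $T$ is row-stochastic,
$$\|T'-\Pi T\|_{1,1}=\|(B-\Pi)T\|_{1,1}\le\|B-\Pi\|_{1,1}\le K\|B-\Pi\|\le\tfrac32K\eta .\qquad∎$$

### B.3. Completing the Proof

Put $\ell=\ln(2/\delta)$ and $\ell'=\ln(4K/\delta)$, so that $2<\ell'\le2K\ell$. If $Np_{\min}<400\ell'$, then $p_{\min}\le1/K$ shows that the claimed bound is at least $100\sqrt{K\ell/\ell'}>2$, and there is nothing to prove. So assume $Np_{\min}\ge400\ell'$.

**Step I: Every class has many windows.** By the Chernoff bound, $N_i\ge\frac34Np_i$ for all $i$, except with probability $Ke^{-Np_{\min}/32}\le\delta/4$. In that case $N_i\ge300\ell'\ge600$.

Given the true labels, each class is an i.i.d. sample from a tie-free law. By Theorem 1(b), except with further probability $\delta/4$, all classes satisfy
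$$N_i-2M^{(i)}\ge N_i\Big(1-1.005\rho-\sqrt{1.005/300}\Big)\ge0.21N_i\ge0.15Np_{\min}.$$
The claimed bound is trivial when $V>Np_{\min}/200$. Otherwise, Lemma 4 gives $m_i\ge Np_{\min}/8$ for all $i$.

**Step II: The true matrix nearly fits.** Condition on the clean data, which fixes the windows. Let $w_i$ be the fraction of windows whose first entry has class $i$. Then $mw_{\min}\ge Np_{\min}/8$.

The conditional mean of $\hat c^{[1]}$ is $c^{[1]}(T,w)$. Two probability tensors are at distance at most $\sqrt2$. So for $\nu=2,3$, Lemma 4 gives
$$\|\mathbb E\hat c^{[\nu]}-c^{[\nu]}(T,w)\|\le4\sqrt2\,V/m.$$

Let $Z=m\sum_{\nu=1}^3\|\hat c^{[\nu]}-\mathbb E\hat c^{[\nu]}\|$. Each window contributes to $m(\hat c^{[\nu]}-\mathbb E\hat c^{[\nu]})$ a centered tensor with expected squared norm at most $1$. Disjoint windows are independent, and each window meets at most five windows, itself included. Hence $\mathbb EZ\le3\sqrt{5m}\le3\sqrt{5N}$.

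Changing one noisy label changes $Z$ by at most $(1+2+3)\sqrt2$. McDiarmid's inequality therefore gives $\mathbb P(Z>\mathbb EZ+x)\le e^{-x^2/(36N)}$. Except with probability $\delta/2$,
$$Z\le3\sqrt{5N}+6\sqrt{N\ell}\le15\sqrt{N\ell}.$$
Together with the bias bound, this yields $m\,\mathcal L(T,w)\le15(\sqrt{N\ell}+V)$.

**Step III: Apply stability.** Since $\mathcal L(\hat T,\hat w)\le\mathcal L(T,w)$, the triangle inequality shows that Lemma 5 applies to $(T',w')=(\hat T,\hat w)$ with
$$\eta\le\frac{2\mathcal L(T,w)}{w_{\min}\sigma^3}\le\frac{240\,(\sqrt{N\ell}+V)}{Np_{\min}\sigma^3}.$$
The failure probabilities sum to at most $\delta$, and $8\cdot240\le2000$. ∎

## C. Proof for Theorem 3

We use Assouad's method. Let $a=K/(4\sqrt N)\le1/4$ and $d=K\lfloor K/2\rfloor\ge K^2/3$. For $\tau\in\{\pm1\}^{K\times\lfloor K/2\rfloor}$, set $T^\tau=\frac34I+\frac14Q^\tau$, where
$$Q^\tau_{i,2j-1}=\frac{1+a\tau_{ij}}K,\qquad Q^\tau_{i,2j}=\frac{1-a\tau_{ij}}K .$$
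If $K$ is odd, the last column of $Q^\tau$ has entries $1/K$. Each $T^\tau$ is informative. The rows of $Q^\tau$ sum to $1$ and its columns sum to at most $5/4$. Hence $\|Q^\tau\|_{\rm op}\le\sqrt{5/4}$ and $\sigma\ge1/3$.

Flipping one sign changes two cells of the law of $(Y,\widetilde Y)$ by $a/(2K^2)$ each. Both cells have mass at least $(1-a)/(4K^2)$, so the $\chi^2$-divergence is at most $4a^2/K^2$. The law of $X$ given $(Y,\widetilde Y)$ does not depend on $\tau$. The Kullback–Leibler divergence between the full samples is therefore at most $4Na^2/K^2=1/4$. By Pinsker's inequality, their total variation distance is below $1/2$. For uniformly random $\tau$, any estimate $\hat\tau$ thus has expected Hamming error at least $d/4$.

Within this family, corresponding rows are at $\ell_1$-distance at most $1/2$, and other rows are at distance at least $1$. So the identity permutation is optimal, and $\mathrm{Err}(T^{\tau'},T^\tau)$ equals $a/K^2$ times the Hamming distance.

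Given any estimator $\hat T$, choose $\hat\tau$ to minimize $\mathrm{Err}(\hat T,T^{\hat\tau})$. The triangle inequality gives $\mathrm{Err}(T^{\hat\tau},T^\tau)\le2\,\mathrm{Err}(\hat T,T^\tau)$. Hence, for some $\tau$,
$$\mathbb E\,\mathrm{Err}(\hat T,T^\tau)\ge\frac12\cdot\frac a{K^2}\cdot\frac d4\ge\frac a{24}=\frac K{96\sqrt N}.\qquad∎$$
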